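# A Short Proof of the Mean Squared Error Bound for Neural Network Guided Ensemble Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two estimators of the same parameter can often be improved by a linear combination, but the best weight is usually unknown. Zhan, Fu and Kang (2021) learn this weight with a neural network and bound the mean squared error (MSE) of the resulting estimator. We give a short, self-contained proof of their bound. Evaluating the trained network at the true parameter splits the weight error into a part independent of the data and a plug-in part. The bound is then the square of a triangle inequality. The constants are explicit, and no condition on derivatives with respect to the network parameters is needed. The original statement does not display the training error. We show where this error enters, when it can be dropped, and that it cannot be dropped in general.

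## 1 Introduction

Combining estimators linearly is a classical way to reduce MSE (Graybill and Deal, 1959; Bates and Granger, 1969), and the cost of estimating the weights has been studied in several settings. Rubin and Weisberg (1975) computed it exactly for independent unbiased estimators when the weights are independent of them. Lavancier and Rochet (2016) bounded it for weights that minimize an estimated MSE. Guerre and Wang (2026) studied it for a growing number of estimators.

Zhan, Fu and Kang (2021), hereafter ZFK, train a neural network on simulated data to return the optimal weight, and evaluate it at a preliminary estimate. Their Theorem 1 compares the resulting MSE with that of the optimal combination. It assumes bounds on the derivatives of the network in both its inputs and its parameters. It also rests on their Proposition 2, which uses Sobolev spaces and the approximation theorem of Yarotsky (2017).

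This article proves the theorem from the Hölder and Minkowski inequalities. We hold the trained network fixed and move only its input, so the parameter derivatives never appear. We work with root MSE, so there are no cross terms to estimate. An explicit formula replaces the approximation theorem.

The ingredients are not new. The split into an oracle error and a weight error appears in Lavancier and Rochet (2016), and the use of a weight independent of the data follows Rubin and Weisberg (1975). The explicit formula is that of McShane (1934), used for networks by Beck, Jentzen and Kuckuck (2019). The only earlier proof of the theorem known to us is in the supplement of ZFK, which we have not seen. Our comparisons therefore refer to their main text.

Section 2 fixes notation, and Section 3 describes the network. Section 4 states the theorem and a refinement. Section 5 gives an example on the role of the hypotheses, and Section 6 concludes. The proofs are in Appendices A–C, with that of the main theorem in Appendix B.

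## 2 The optimal ensemble estimator

The data $\boldsymbol x$ have a distribution indexed by $\boldsymbol\phi=(\theta,\boldsymbol\omega)\in\boldsymbol\Phi\subseteq\mathbb R^d$, where $d\ge2$, $\theta$ is scalar and $\boldsymbol\omega$ is a nuisance parameter. We write $\|Y\|_p=(E|Y|^p)^{1/p}$ for a random variable and $|\boldsymbol z|_1=\sum_i|z_i|$ for a vector.

Let $T_1$ and $T_2$ be estimators of $\theta$ with MSEs $V_1\le V_2$. Put $D=T_1-T_2$ and

$$U(\boldsymbol x;w)=wT_1+(1-w)T_2=T_2+wD.\tag{1}$$

The MSE of (1) is quadratic in $w$. When $E(D^2)>0$, it is smallest at

$$w^{opt}(\boldsymbol\phi)=-\frac{E\{D(T_2-\theta)\}}{E(D^2)}.\tag{2}$$

Let $\widetilde U=U\{\boldsymbol x;w^{opt}(\boldsymbol\phi)\}$. Comparison with $w=0$ and the triangle inequality give, respectively,

$$\|\widetilde U-\theta\|_2\le V_2^{1/2},\qquad \|D\|_2\le2V_2^{1/2}.\tag{3}$$

## 3 Approximating $w^{opt}$ by a neural network

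### 3.1 Approximation error

Let $\widetilde w(\boldsymbol z;\boldsymbol\eta)$ denote a ReLU network with input $\boldsymbol z\in\mathbb R^d$ and parameters $\boldsymbol\eta$. The regularity conditions of ZFK are as follows.

- **A.1** The set $\boldsymbol\Phi$ is open and bounded, and has a $C^1$ boundary.
- **A.2** The moments $E(T_1)$, $E(T_2)$, $E(T_1^2)$, $E(T_2^2)$ and $E(T_1T_2)$ are Lipschitz functions of $\boldsymbol\phi\in\boldsymbol\Phi$.
- **A.3** The moments $E(T_1^2)$ and $E(T_2^2)$ are bounded on $\boldsymbol\Phi$.
- **A.4** There is $c_L>0$ such that $E(D^2)\ge c_L$ on $\boldsymbol\Phi$.

**Proposition 1.** *Under A.1–A.4, for each $\epsilon_d\in(0,1)$ there is a ReLU network with*

$$\sup_{\boldsymbol z\in\boldsymbol\Phi}\left|\widetilde w(\boldsymbol z;\boldsymbol\eta_0)-w^{opt}(\boldsymbol z)\right|\le\epsilon_d.\tag{4}$$

*It has depth $O\{1+\ln(1/\epsilon_d)\}$, and $O(\epsilon_d^{-d})$ units and nonzero parameters. The implied constants depend on $d$, $\boldsymbol\Phi$ and the constants in A.2–A.4.*

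Appendix A writes this network down as a minimum of finitely many cones. Everything below holds for any $\boldsymbol\eta_0$ satisfying (4), including the one used by ZFK.

### 3.2 Training error

ZFK draw $M$ parameter values and label each with a Monte Carlo version of (2), in which both expectations are replaced by averages over $N$ simulated data sets. They fit $\widehat{\boldsymbol\eta}$ by least squares over a compact set $\boldsymbol H$.

We use two facts about this step. First, $\widehat{\boldsymbol\eta}$ is independent of $\boldsymbol x$, since it comes from simulations alone. Second, as in condition (8) of ZFK, we assume

$$E\left\{\widetilde w(\boldsymbol\phi;\widehat{\boldsymbol\eta})-\widetilde w(\boldsymbol\phi;\boldsymbol\eta_0)\right\}^2\le\epsilon_w.\tag{5}$$

Here and below, $\boldsymbol\phi$ is the true parameter, and $E$ averages over the data and the training. A fixed, nonrandom $\widehat{\boldsymbol\eta}$ is a special case.

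## 4 Point estimation of $\theta$

### 4.1 The estimator and its conditions

Given an estimator $\widehat{\boldsymbol\omega}$ of $\boldsymbol\omega$, set $\widehat{\boldsymbol\phi}=(T_1,\widehat{\boldsymbol\omega})$. The ensemble estimator is

$$U=U\{\boldsymbol x;\widetilde w(\widehat{\boldsymbol\phi};\widehat{\boldsymbol\eta})\}.$$

Two further conditions control the plug-in step.

- **B.1** The largest of $E(T_1-\theta)^4$, $E(T_2-\theta)^4$ and $E(\widehat\omega_j-\omega_j)^4$, $1\le j\le d-1$, is a finite number $\widetilde V_4$.
- **B.2** For $\boldsymbol\eta\in\boldsymbol H$, we have $|\partial\widetilde w(\boldsymbol z;\boldsymbol\eta)/\partial z_i|\le\widetilde c_\phi$ for all $i$, wherever the derivative exists, on an open convex set whose closure contains $\boldsymbol\Phi$ and the values of $\widehat{\boldsymbol\phi}$.

**Remarks:** In B.1 we read the fourth moments of ZFK as centered at the quantities being estimated. ZFK state the bound in B.2 on $\boldsymbol\Phi$, which is the same condition when $\boldsymbol\Phi$ is convex and $\widehat{\boldsymbol\phi}$ lies in its closure. Section 5 shows that a bound on $\boldsymbol\Phi$ alone does not suffice in general. Their additional bound $\widetilde c_\eta$ on the derivatives in $\boldsymbol\eta$ is not needed.

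A ReLU network is continuous and piecewise affine, so B.2 gives

$$\left|\widetilde w(\widehat{\boldsymbol\phi};\widehat{\boldsymbol\eta})-\widetilde w(\boldsymbol\phi;\widehat{\boldsymbol\eta})\right|\le\widetilde c_\phi\,|\widehat{\boldsymbol\phi}-\boldsymbol\phi|_1.\tag{6}$$

The proof uses B.2 only through (6).

### 4.2 Mean squared error

Theorem 1 of ZFK asserts inequality (7) below for some constants $s_1(\widetilde c_\theta,d)$ and $s_2(\widetilde c_\theta,d)$. Their main text does not define $\widetilde c_\theta$. We specify all three quantities.

**Theorem 1.** *Assume A.1–A.4, B.1, B.2 and (5), with $\boldsymbol\eta_0$ as in (4). Then*

$$E(U-\theta)^2\le E(\widetilde U-\theta)^2+S_1+S_2,\tag{7}$$

*where*

$$S_1=s_1\widetilde V_4+s_2V_2^{1/2}\widetilde V_4^{1/2},\qquad S_2=4\epsilon_d^2V_2+4\epsilon_dV_2^{1/2}\sqrt{S_1+V_2},$$

$$s_1=4d^2\,\widetilde c_\theta^{\,2},\qquad s_2=4d\,\widetilde c_\theta,\qquad \widetilde c_\theta=\widetilde c_\phi+(\epsilon_w/c_L)^{1/2}.$$

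*More generally, $\widetilde c_\theta$ may be any number with*

$$\widetilde c_\theta\ge\widetilde c_\phi+\frac{\epsilon_w^{1/2}}{d\,\widetilde V_4^{1/4}}.\tag{8}$$

The proof is in Appendix B. It splits the error of the weight into

$$\delta=\widetilde w(\boldsymbol\phi;\widehat{\boldsymbol\eta})-w^{opt}(\boldsymbol\phi),\qquad \rho=\widetilde w(\widehat{\boldsymbol\phi};\widehat{\boldsymbol\eta})-\widetilde w(\boldsymbol\phi;\widehat{\boldsymbol\eta}).\tag{9}$$

The first part is independent of the data, and the second is bounded by (6).

The theorem places no restriction on $\epsilon_w$. ZFK regard $\epsilon_w$ as controlled by a sufficiently large $M$. Once $\epsilon_w\le d^2\widetilde V_4^{1/2}$, condition (8) allows $\widetilde c_\theta=\widetilde c_\phi+1$, so $s_1$ and $s_2$ depend only on $\widetilde c_\phi$ and $d$.

The same split gives a two-sided estimate.

**Proposition 2.** *Under the conditions of Theorem 1,*

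$$\left|\,\|U-\theta\|_2-\sqrt{E(\widetilde U-\theta)^2+E(\delta^2)E(D^2)}\,\right|\le2d\,\widetilde c_\phi\widetilde V_4^{1/2}.\tag{10}$$

*If $\epsilon_w\le\epsilon_d/6$, then (7) holds with $\widetilde c_\theta=\widetilde c_\phi$.*

We also recover the criterion of ZFK for improving on the better base estimator.

**Corollary 1.** *Under the conditions of Theorem 1, if $S_1+S_2<(1-w^{opt})^2E(D^2)$, then $U$ has a smaller MSE than $T_1$.*

Both are proved in Appendix C. For $w^{opt}\ne1$, condition C.2 of ZFK rearranges to $S_1+S_2<(1-w^{opt})^2\operatorname{var}(D)$. Since $\operatorname{var}(D)\le E(D^2)$, their Corollary 1 follows.

## 5 An example

We show that, without a restriction on $\epsilon_w$, inequality (7) is false for constants depending only on $\widetilde c_\phi$, $\widetilde c_\eta$ and $d$. Any correct version of the theorem must therefore restrict $\epsilon_w$ or let the constants depend on more.

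Fix $M$ and $N$, and take $\sigma\in(0,1)$. Let $\boldsymbol\Phi$ be the open disc with center $(0,2\sigma)$ and radius $\sigma$. Observe $x_j=\theta+\omega\xi_j$ for $j=1,2$, where the $\xi_j$ are independent and uniform on $[-1,1]$. Put $T_j=x_j$ and $\widehat\omega=|x_1-x_2|$. Conditions A.1–A.4 and B.1 hold, and $w^{opt}\equiv1/2$.

Let $\boldsymbol H$ fix all network parameters at zero except the output bias $\beta\in[0,1]$. The network is then the constant $\beta$, and the derivative bounds hold with $\widetilde c_\phi=0$ and $\widetilde c_\eta=1$. The choice $\beta=1/2$ is exact, so we may take $\epsilon_d=\sigma$.

Each training label has the form

$$\frac12+\frac{\sum_{i=1}^N(\xi_{i2}^2-\xi_{i1}^2)}{2\sum_{i=1}^N(\xi_{i1}-\xi_{i2})^2}.$$

Its law does not involve $\sigma$, and it exceeds $1/2$ with probability $1/2$. The least squares fit $\widehat\beta$ is the mean of $M$ independent labels, truncated to $[0,1]$. Hence (5) holds with $\epsilon_w=E(\widehat\beta-1/2)^2$, a positive number free of $\sigma$.

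At $\boldsymbol\phi=(0,2\sigma)$ we have $V_2=4\sigma^2/3$ and $\widetilde V_4\le16\sigma^4$. For any fixed $s_1$ and $s_2$, it follows that $S_1+S_2=O(\sigma^3)$ as $\sigma\to0$. On the other hand, (10) gives

$$E(U-\theta)^2-E(\widetilde U-\theta)^2=\epsilon_wE(D^2)=\tfrac83\,\epsilon_w\sigma^2.$$

Thus (7) with fixed constants fails for small $\sigma$.

The example also shows why B.2 must cover the values of $\widehat{\boldsymbol\phi}$. Add the fixed term $\lambda\max(z_1-\sigma,0)$ to the network. This changes neither the training nor the derivative bounds on $\boldsymbol\Phi$. But $T_1>\sigma$ with probability $1/4$, so the MSE of $U$ tends to infinity with $\lambda$.

## 6 Discussion

The square root in $S_2$ is taken of a perfect square, and $S_1+S_2$ is what results from squaring a bound on the root MSE. The argument uses the network only through (4), (5), (6) and its independence of the data. It therefore applies to any learner with these properties. Proposition 2 adds that, apart from the plug-in term, the network error enters the MSE quadratically, whereas $S_2$ is linear in $\epsilon_d$ to leading order.

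One limitation is that (5) remains an assumption, as in ZFK. Results such as those of Schmidt-Hieber (2020) instead bound its average over the training distribution $P$, say by $\bar\epsilon_w$. Such a bound yields (5) with a larger tolerance when $\boldsymbol\eta_0\in\boldsymbol H$. Indeed, the difference of the two networks is $2\widetilde c_\phi$-Lipschitz. Averaging over an $\ell_1$-ball $B\subseteq\boldsymbol\Phi$ with center $\boldsymbol\phi$, radius $r$ and $P(B)>0$ gives (5) with $\epsilon_w^{1/2}=2\widetilde c_\phi r+\{\bar\epsilon_w/P(B)\}^{1/2}$.

## Appendix A: Proof of Proposition 1

The numerator and denominator of (2) are polynomials in $\theta$ and the moments in A.2. By A.1–A.3 they are bounded and Lipschitz, and by A.4 the denominator is at least $c_L$. So $w^{opt}$ is $L$-Lipschitz for $|\cdot|_1$, for some $L>0$.

Since $\boldsymbol\Phi$ is bounded, there are $K=O(\epsilon_d^{-d})$ points $\boldsymbol z_k\in\boldsymbol\Phi$ such that every point of $\boldsymbol\Phi$ is within $\epsilon_d/(2L)$ of one of them. Define

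$$\widetilde w(\boldsymbol z;\boldsymbol\eta_0)=\min_{k\le K}\left\{w^{opt}(\boldsymbol z_k)+L|\boldsymbol z-\boldsymbol z_k|_1\right\}.$$

For $\boldsymbol z\in\boldsymbol\Phi$, every term is at least $w^{opt}(\boldsymbol z)$, and the term of a nearest $\boldsymbol z_k$ is at most $w^{opt}(\boldsymbol z)+\epsilon_d$. This proves (4).

With $u_+=\max(u,0)$, we have $|u|=u_++(-u)_+$ and $\min(u,v)=u_+-(-u)_+-(u-v)_+$. Taking the minimum along a binary tree gives a ReLU network of depth $O(1+\ln K)$ and size $O(dK)$. ∎

## Appendix B: Proof of Theorem 1

By A.4, (3), Jensen's inequality and $d\ge2$,

$$c_L^{1/2}\le\|D\|_2\le2V_2^{1/2}\le2\widetilde V_4^{1/4}\le d\,\widetilde V_4^{1/4}.\tag{11}$$

So the first choice of $\widetilde c_\theta$ satisfies (8), and it suffices to work under (8). By (1) and (9),

$$U-\theta=(\widetilde U-\theta)+\delta D+\rho D.\tag{12}$$

The variable $\delta$ depends only on the training, so it is independent of $D$. By (4), (5) and (11),

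$$\|\delta D\|_2=\|\delta\|_2\|D\|_2\le(\epsilon_d+\epsilon_w^{1/2})\|D\|_2\le2\epsilon_dV_2^{1/2}+2\epsilon_w^{1/2}\widetilde V_4^{1/4}.\tag{13}$$

By Hölder's inequality, (6) and B.1,

$$\|\rho D\|_2\le\|\rho\|_4\|D\|_4\le d\,\widetilde c_\phi\widetilde V_4^{1/4}\cdot2\widetilde V_4^{1/4}.\tag{14}$$

Put $a=2d\,\widetilde c_\theta\widetilde V_4^{1/2}$ and $b=2\epsilon_dV_2^{1/2}$. By (8), the bounds (13) and (14) sum to at most $a+b$, so

$$\|U-\theta\|_2\le\|\widetilde U-\theta\|_2+a+b.$$

Squaring and using $\|\widetilde U-\theta\|_2\le V_2^{1/2}$ gives

$$E(U-\theta)^2\le E(\widetilde U-\theta)^2+\left\{a^2+2aV_2^{1/2}\right\}+\left\{b^2+2b\,(a+V_2^{1/2})\right\}.$$

The first brace is $S_1$. Hence $a+V_2^{1/2}=\sqrt{S_1+V_2}$, and the second brace is $S_2$. ∎

## Appendix C: Proofs of Proposition 2 and Corollary 1

*Proposition 2.* By (2), $E\{(\widetilde U-\theta)D\}=0$. Since $\delta$ is independent of the data,

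$$\|\widetilde U-\theta+\delta D\|_2^2=E(\widetilde U-\theta)^2+q,\qquad q=E(\delta^2)E(D^2).$$

Now (12), (14) and the triangle inequality give (10).

Suppose $\epsilon_w\le\epsilon_d/6$, and define $a$ and $b$ as in Appendix B with $\widetilde c_\theta=\widetilde c_\phi$. Since $\epsilon_d<1$ and $2/\sqrt6+1/6<1$,

$$E(\delta^2)\le(\epsilon_d+\epsilon_w^{1/2})^2\le\epsilon_d^2+\epsilon_d.$$

By (3), $q\le b^2+2bV_2^{1/2}$, and the square root in (10) is at most $V_2^{1/2}+b$. Therefore

$$E(U-\theta)^2-E(\widetilde U-\theta)^2\le q+a^2+2a(V_2^{1/2}+b)\le S_1+S_2.\qquad∎$$

*Corollary 1.* We have $T_1-\theta=(\widetilde U-\theta)+(1-w^{opt})D$, and the two terms are orthogonal. Hence $V_1=E(\widetilde U-\theta)^2+(1-w^{opt})^2E(D^2)$, which by hypothesis exceeds the right side of (7). ∎
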